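# When Depth Can Replace Derivative Order: The Exact Channel Threshold for Filtering Band-Limited Neural Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

INSP-Net filters an implicit neural representation by combining its derivatives. Its approximation theorem needs derivatives of unbounded order, whereas INSP-ConvNet stacks layers of fixed order. We determine exactly when stacking makes up for bounded order. Consider band-limited signals on $\mathbb R^m$, filters from $a$ to $b$ channels with continuous frequency response, and error relative to the size of the input. Counting the input and output layers, the critical number of channels is
$$w^*=\max\Big\{a,\ b,\ \min\big(a+b,\ \min(a,b)+\lfloor (m-1)/2\rfloor\big)\Big\}.$$
With $w^*$ channels, linear second-order layers approximate every filter. With fewer, each order $K$ has a smooth filter of gain at most one on which the error is at least $1/\sqrt2$ at every depth. This also holds for nonlinear layers that are smooth near the state produced by the zero input. Below the threshold, unlimited depth therefore has the same worst-case rate as one layer. The choice of error matters: in absolute error on bounded inputs, polynomial layers need only $\max(a,b)$ channels.

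## 1 Introduction

An implicit neural representation (INR) stores a signal as a differentiable function of its coordinates [2]. Xu et al. [1] proposed to process such a signal through its derivatives, without sampling it on a grid. They proved that on band-limited signals, every convolution with continuous spectrum is a limit of differential operators $p(\nabla)$. The order of $p$ grows with the required accuracy. Their INSP-ConvNet instead repeats layers of fixed order, and they list better parameterizations of convolution as an open question.

The natural improvement of their theorem would fix the order and let the depth grow. Every channel carries its own derivative graph, so the number of channels should stay small. We therefore ask: *how many channels does a network need before depth can replace derivative order?*

The answer depends on the dimension of the domain. A frequency response can lose rank in a way that small perturbations cannot remove. Enough spare channels let a network avoid such defects. If the defects can be concentrated at points, different layers can create them one at a time. If they run along a curve, a single layer must be singular along the whole curve, which bounded order does not allow.

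Our results, all for band-limited signals, are as follows.

- With $w^*$ channels, second-order channel-wise layers and constant channel mixing approximate every filter (Theorem 1).
- With fewer channels, no fixed order suffices in relative error, even with smooth nonlinear layers (Theorem 2). For $C^s$ responses the worst-case error has order $K^{-s}$, whether there is one layer or arbitrarily many (Corollary 3).
- In absolute error on bounded inputs, polynomial layers remove the need for spare channels by storing data in harmonics (Theorem 4).

## 2 Preliminaries: Band-Limited Signals and Filters

Let $W=[-1,1]^m$. For a scalar or matrix function $H$, put $H^\sharp(\omega)=\overline{H(-\omega)}$, with entrywise conjugation. Call $H$ *conjugate symmetric* if $H^\sharp=H$.

A *signal* with $a$ channels is a function
$$f(x)=\int e^{i\omega\cdot x}\hat f(\omega)\,d\omega,\qquad \|f\|:=\int|\hat f(\omega)|\,d\omega,$$
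where $\hat f:\mathbb R^m\to\mathbb C^a$ is smooth, conjugate symmetric and supported in $W$. Thus $f$ is real and $\sup|f|\le\|f\|$.

A $b\times a$ *filter* is a continuous conjugate symmetric map $H:W\to\mathbb C^{b\times a}$. It acts by $\widehat{T_Hf}=H\hat f$, which is convolution with a real kernel. We write $\|H\|_\infty$ for the maximum over $W$ of its spectral norm.

The *relative error* of an operator $\mathcal A$ is
$$\operatorname{err}(\mathcal A,H)=\sup_{0<\|f\|\le1}\frac{\sup_x|\mathcal Af(x)-T_Hf(x)|}{\|f\|}.$$
This is the quantity controlled by the proof of [1, Theorem 2]. For filters $Q$ and $H$,
$$\tfrac1{\sqrt2}\|Q-H\|_\infty\le \operatorname{err}(T_Q,H)\le\|Q-H\|_\infty. \tag{1}$$
The upper bound is immediate. For the lower bound, concentrate $\hat f$ near $\pm\omega$. The error at $x=0$ then tends to $|\operatorname{Re}((Q-H)(\omega)v)|$ for any chosen unit vector $v\in\mathbb C^a$. Try both $v$ and $iv$.

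## 3 Trading Derivative Order for Depth

### 3.1 Computational Paradigm

A *network of order $K$* computes $y_0=f$ and
$$y_l=\Pi_l\big(y_{l-1},\nabla y_{l-1},\dots,\nabla^Ky_{l-1}\big),\qquad l=1,\dots,L,$$
and returns $y_L$. It has *width $w$* if each of $y_0,\dots,y_L$ has at most $w$ channels. In particular $w\ge\max(a,b)$.

The network is *linear* if every $\Pi_l$ is linear. It then equals $T_Q$ for $Q=P_L\cdots P_1$, where each $P_l$ is a conjugate symmetric matrix polynomial of degree at most $K$. Equivalently, $P_l$ is a polynomial in $i\omega$ with real coefficients.

The network is *regular* if each $\Pi_l$ is smooth near the argument it receives when $f=0$. This includes all smooth activations, and ReLU networks in which no unit sits exactly at its kink on the zero input. Any convention for derivatives at kinks may be used. Normalization by statistics of the whole signal is not included.

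### 3.2 Theoretical Analysis

Define
$$w^*=\max\Big\{a,\ b,\ \min\big(a+b,\ \min(a,b)+\lfloor (m-1)/2\rfloor\big)\Big\}.$$

**Universal approximation at order two.**

**Theorem 1.** *Let $w\ge w^*$. For every $b\times a$ filter $H$ and every $\varepsilon>0$, some linear network $\mathcal A$ of width $w$ and order $2$ has $\operatorname{err}(\mathcal A,H)<\varepsilon$. Each of its layers either acts on the channels separately or mixes them by a constant matrix.*

The proof is in Appendix A. These two layer types are the ones used in [1, Appendix C]. The theorem also holds for regular ReLU networks with biases and an affine last layer. Indeed, the intermediate signals are uniformly bounded for $\|f\|\le1$, so large biases keep every unit active.

**The obstruction below the threshold.**

**Theorem 2.** *Let $\max(a,b)\le w<w^*$ and $K\ge1$. There is a $b\times a$ filter $H$ with a Schwartz kernel such that:*

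1. *$\|H\|_\infty\le1$, and its derivatives of order $s$ on $W$ are bounded by $C_{m,s}(wK)^s$;*
2. *every linear network $T_Q$ of width $w$, order $K$ and any depth has $\|Q-H\|_\infty\ge1$;*
3. *every regular network $\mathcal A$ of width $w$, order $K$ and any depth has $\operatorname{err}(\mathcal A,H)\ge1/\sqrt2$.*

The proof is in Appendix B. By part 2, no linear network matches this frequency response better than the zero operator does.

**Corollary 3.** *Let $\max(a,b)\le w<w^*$ and let $s\ge1$ be an integer. Then*
$$cK^{-s}\le\sup_{\|H\|_{C^s(W)}\le1}\ \inf_{\mathcal A}\ \operatorname{err}(\mathcal A,H)\le CK^{-s},$$
*where $\mathcal A$ ranges over regular networks of width $w$, order $K$ and arbitrary depth. The constants $c,C>0$ depend only on $m,s,w$. One linear layer attains the upper bound.*

*Proof.* For the lower bound, multiply the filter of Theorem 2 by $cK^{-s}$. For the upper bound, Jackson's theorem gives a polynomial $P$ of total degree at most $K$ within $CK^{-s}$ of $H$. Use $(P+P^\sharp)/2$. ∎

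### 3.3 Using Harmonics as Channels

Theorem 2 handles nonlinear networks by testing them on faint inputs. The next result shows that it cannot be extended to absolute error.

**Theorem 4.** *For every $m$, every $b\times a$ filter $H$ and every $\varepsilon>0$, there is a network $\mathcal A$ of width $\max(a,b)$ with*
$$\sup_{\|f\|\le1}\sup_x|\mathcal Af(x)-T_Hf(x)|\le\varepsilon.$$
*It consists of linear second-order layers and pointwise polynomial layers.*

The proof, in Appendix C, copies the input into harmonics outside $W$ and reads it back.

Below the threshold, such networks must be strongly nonlinear on the filter of Theorem 2. Let $\varepsilon\le1/6$, and suppose that $\mathcal Af$ differs from its affine approximation at $f=0$ by at most $\Gamma\|f\|^2$. Inputs of norm $t\le 1$ give $t/\sqrt2\le2\varepsilon+\Gamma t^2$. Taking $t=4\sqrt2\,\varepsilon$ yields $\Gamma\ge1/(16\varepsilon)$.

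## 4 Related Work

### 4.1 Convolution on Neural Fields

The closest work is [1], whose theorem treats one layer of unbounded order. Nsampi et al. [3] found experimentally that INSP-Net handles only small kernels, and they train repeated integrals of the field instead. Neither paper proves a lower bound.

### 4.2 Cascades of Small Filters

Building large filters from small ones is a classical design problem [4]. In one dimension it reduces to polynomial factorization, as in Zhou's universality theorem [5]. Kohn et al. [6] identify single-channel linear convolutional networks with products of polynomials. They note that in higher dimensions these typically form a lower-dimensional set, which leaves open approximation as the depth grows. He, Li and Xu [7] decompose large two-dimensional kernels using a growing number of channels.

Li, Lin and Shen [8] prove sharp channel requirements for $L^p$ approximation by CNNs on a fixed finite periodic grid. Their requirements do not depend on the dimension. A finite grid has only finitely many frequencies, so the obstruction studied here does not arise.

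### 4.3 Minimum Width and Topology

Minimum widths are known for several classes of fully connected networks [9], and topological lower bounds appear in [10, 11]. Those arguments concern the space of input values, while ours concern frequency space.

Several of our tools are standard. The general-position count in Lemma A.3 is the one behind the stable rank of algebras of continuous functions [12, 13]. On its own it gives the sufficient width $\max\{a,b,\min(a,b)+\lfloor m/2\rfloor\}$. Generating invertible maps through Lie brackets, as in Lemma A.1, is familiar from quantum gate universality [14]. Our contributions are the matching lower bound for layers that may be singular, the saving of one channel in even dimensions for general $a$ and $b$, and Theorem 4.

## 5 Examples

The table evaluates $w^*$ for common signal types, each modelled as a band-limited field on $\mathbb R^m$.

| Signal | $m$ | Channels | $w^*$ |
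|---|---|---|---|
| Audio | 1 | $1\to1$ | 1 |
| RGB image | 2 | $3\to3$ | 3 |
| Scalar volume | 3 | $1\to1$ | 2 |
| RGB video | 3 | $3\to3$ | 4 |
| RGB light field | 4 | $3\to3$ | 4 |
| Colour and density over five coordinates | 5 | $4\to4$ | 6 |

## 6 Conclusion

**Contribution.** For band-limited signals, regular networks and relative error, the approximation theorem of [1] can be improved to a fixed order per layer exactly when the width is at least $w^*$. Below that width, depth does not improve the worst-case rate.

**Limitations.** Theorems 1 and 4 give no bounds on depth or weights. Like the theorem of [1], our results assume band-limited signals, which deep sinusoidal INRs generally are not. The lower bound does not cover networks that operate exactly at a ReLU kink on the zero input.

## A Proof of Theorem 1

Let $\mathcal S_w$ be the uniform closure on $W$ of all finite products of two kinds of $w\times w$ matrices: constant real matrices, and diagonal conjugate symmetric polynomials of degree at most $2$. It is closed under multiplication.

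Let $E_c$ consist of the first $c$ columns of $I_w$. A $w\times c$ filter is *reachable* if it is a uniform limit of filters $SE_c$ with $S\in\mathcal S_w$. Reachable filters are closed under uniform limits and under left multiplication by $\mathcal S_w$.

Conjugate symmetric polynomials are dense among filters, by the Weierstrass theorem and symmetrization.

**Lemma A.1.** *Every everywhere invertible $w\times w$ filter $G$ belongs to $\mathcal S_w$.*

*Proof.* Let $\mathfrak g$ be the set of filters $X$ with $e^{tX}\in\mathcal S_w$ for all real $t$. It is closed. The Trotter product and commutator formulas, which hold in any Banach algebra, show that it is a real Lie algebra. It contains the constant matrix units $E_{jk}$.

Let $s(\omega)=(iv\cdot\omega)^n$ with $v\in\mathbb R^m$. The Taylor polynomials of $e^{ts}$ are real polynomials in the single variable $iv\cdot\omega$. They split into real factors of degree at most two, so $sE_{jj}\in\mathfrak g$.

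Powers of linear forms span all polynomials. Hence $sE_{jj}\in\mathfrak g$ for every scalar filter $s$. Since $[sE_{jj},E_{jk}]=sE_{jk}$ for $j\ne k$, every $w\times w$ filter lies in $\mathfrak g$.

The path $G(t\omega)$, $0\le t\le1$, joins the real matrix $G(0)$ to $G$ through invertible filters. Subdividing it writes $G$ as $G(0)$ times a product of filters close to $I$. Each of these is the exponential of a filter. ∎

**Lemma A.2.** *Let $Y=-Y\subset W$ be compact. Let $N_t$, $0\le t\le1$, be a homotopy of conjugate symmetric maps from $Y$ to injective $w\times c$ matrices. Then some filter $G$, invertible on all of $W$, satisfies $GN_0=N_1$ on $Y$.*

*In particular, every everywhere injective $w\times c$ filter equals $GE_c$ for such a $G$, and is reachable.*

*Proof.* Let $N_s^+$ be the Moore–Penrose left inverse. The matrix $I+(N_t-N_s)N_s^+$ carries $N_s$ to $N_t$. For $t$ close to $s$ it equals $e^X$, with $X$ continuous and conjugate symmetric on $Y$. Extend $X$ to $W$ by Tietze's theorem and symmetrize. A finite product of these exponentials is the required $G$.

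For the last claim, apply this on $W$ to the homotopy $N(t\omega)$, and complete $N(0)$ to an invertible real matrix. ∎

**Lemma A.3.** *Let $c\le w$. If $m<2(w-c+1)$, everywhere injective filters are dense among $w\times c$ filters.*

*If $m=2r$, every $r\times1$ filter is a limit of polynomial filters with finitely many zeros in $W$, all nondegenerate and none in $\partial W\cup\{0\}$.*

*Proof.* Approximate by a polynomial filter and add $A_0+i\sum_j\omega_jA_j$, with small real matrices $A_j$. For almost every $A_0$, the value at $0$ is injective.

At each $\omega\ne0$, the added term is a surjective real-linear function of $(A_0,\dots,A_m)$. By parametric transversality, almost every perturbation is transverse to all rank strata, both on the interior of $W$ minus the origin and on every boundary face. The deficient strata have real codimension at least $2(w-c+1)$. Both claims follow, with finiteness coming from compactness. ∎

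**Lemma A.4.** *If $m\le2r$, every $r\times1$ filter $\phi$ is reachable with width $r$.*

*Proof.* For $m<2r$, use Lemmas A.2 and A.3. Let $m=2r$ and take $\phi$ as in Lemma A.3. After multiplying by an invertible real matrix, assume $\phi(0)=e_1$.

Choose a hyperplane through $0$ that misses the zeros of $\phi$. Let $F$ be its intersection with $W$, and let $W^+$ be one closed half of $W$. Let $p_1,\dots,p_k$ be the zeros in $W^+$. The remaining zeros are the points $-p_j$.

*Step 1: a reachable filter with the same zeros.* Choose a real-linear isomorphism $(\ell,\ell'):\mathbb R^{2r}\to\mathbb C\times\mathbb C^{r-1}$ such that $\ell$ takes distinct values at $0,\pm p_1,\dots,\pm p_k$. Let $q_j$ be either $\ell(\omega-p_j)$ or its complex conjugate. Put
$$q=\prod_j\frac{q_jq_j^\sharp}{|q_j(0)|^2},\qquad \psi_0(\omega)=\sum_j\chi\big(\ell(\omega-p_j)\big)\,\ell'(\omega-p_j),\qquad \psi=\psi_0+\psi_0^\sharp .$$
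Here $\chi$ is a smooth real cutoff, equal to $1$ near $0$, with sufficiently small support. When $r=1$, the component $\psi$ is absent. Define
$$\phi'=\begin{pmatrix}q\\ \psi\end{pmatrix}=\begin{pmatrix}q&0\\0&I\end{pmatrix}\begin{pmatrix}1\\ \psi\end{pmatrix}.$$
This filter is reachable, because $q$ is a product of conjugate symmetric quadratics and $(1,\psi)$ never vanishes.

We have $\phi'(0)=e_1$. The function $q$ vanishes exactly where $\ell(\omega)=\pm\ell(p_j)$, and on that affine subspace $\psi$ vanishes only at $\pm p_j$. So $\phi'$ has the same zeros as $\phi$, and they are nondegenerate. Conjugating $q_j$ reverses the local degree at $p_j$ and preserves it at the other $p_i$. Choose the $q_j$ so that $\phi'$ and $\phi$ have equal local degrees at every $p_j$.

*Step 2: a homotopy.* Fix $\varepsilon>0$. Choose disjoint closed balls about the $p_j$, in the interior of $W^+$, on which $|\phi|\le\varepsilon$. Remove their interiors from $W^+$ to get $Y^+$, and put $Y=Y^+\cup(-Y^+)$.

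On $F$, the contraction $\omega\mapsto t\omega$ deforms both maps to $e_1$ through nonvanishing conjugate symmetric maps. Extend these deformations to $Y^+$ by the homotopy extension property. This gives two based maps $Y^+/F\to\mathbb C^r\setminus\{0\}$.

Since $F$ is contractible, $Y^+/F$ is homotopy equivalent to a wedge of $k$ spheres of dimension $2r-1$. The boundaries of the removed balls generate its homology in that dimension. Based maps into $\mathbb C^r\setminus\{0\}\simeq S^{2r-1}$ are therefore classified by their degrees on these boundaries. The degrees agree, so the two maps are homotopic relative to $F$.

Concatenating gives a nonvanishing homotopy from $\phi'$ to $\phi$ on $Y^+$ that is conjugate symmetric on $F$ at all times. Reflection extends it to $Y$.

*Step 3: correction.* Lemma A.2 gives an invertible filter $G$ with $G\phi'=\phi$ on $Y$. The function
$$\sigma=\frac{\max(|\phi|,\varepsilon)}{\max(|\phi|,\varepsilon,|G\phi'|)}$$
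is continuous, positive and even. Hence $\sigma G\phi'$ is reachable by Lemma A.1. It equals $\phi$ on $Y$. Off $Y$, both it and $\phi$ have norm at most $\varepsilon$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 1.** Transposing a product of layers preserves its width and layer types, so assume $a\le b$. By (1), it suffices to find a reachable $w\times a$ filter whose first $b$ rows are $H$.

If $w\ge a+b$, place $I_a$ below $H$ and pad with zero rows. The result is injective, so Lemma A.2 applies.

Otherwise $w\ge a+\lfloor(m-1)/2\rfloor$. With $r=w-a+1$, this says $m\le2r$. We show that every $w\times a$ filter $N$ is reachable.

Since $m<2(r+1)$, Lemma A.3 lets us assume that the first $a-1$ columns of $N$ are everywhere independent. By Lemma A.2 they equal $GE_{a-1}$ with $G$ invertible. Therefore
$$N=G\begin{pmatrix}I_{a-1}&\beta\\0&\phi\end{pmatrix}
=G\begin{pmatrix}I_{a-1}&0\\0&\phi\end{pmatrix}R,\qquad R=\begin{pmatrix}I_{a-1}&\beta\\0&1\end{pmatrix},$$
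where $\phi$ is an $r\times1$ filter. By Lemma A.4, $\phi$ is a limit of filters $Se_1$ with $S\in\mathcal S_r$. So $N$ is the limit of
$$G\,\operatorname{diag}(I_{a-1},S)\,\operatorname{diag}(R,I_{w-a})\,E_a.$$
All three square factors belong to $\mathcal S_w$. ∎

## B Proof of Theorem 2

Let $V_{w,a}$ be the space of injective complex $w\times a$ matrices, and put $r=w-a+1$. We use three published facts.

- **(F1)** The group $\pi_{2j}(U(j))$ is finite of order $j!$ [15].
- **(F2)** The map $S^{2r-1}\to V_{w,a}$, $z\mapsto\operatorname{diag}(I_{a-1},z)$, generates $\pi_{2r-1}(V_{w,a})\cong\mathbb Z$ [16].
- **(F3)** Let $p\ne0$ be a real polynomial on $\mathbb R^N$ of degree at most $D$. The points of $[-1,1]^N$ within distance $\rho$ of its zero set have volume at most $C_ND\rho$ [17].

**Lemma B.1.** *Let $a\le b\le w<a+b$. There is a smooth map $M$ from $S^{2r-1}$ to the $b\times a$ matrices with orthonormal columns which, after padding with zero rows, is not null-homotopic in $V_{w,a}$.*

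*Proof.* There is a smooth map $U:S^{2r-1}\to U(r)$ whose first column has nonzero degree. For $r=1$, take $U(z)=z$. For $r>1$, use (F1) and the exact sequence
$$\pi_{2r-1}(U(r))\to\pi_{2r-1}(S^{2r-1})\to\pi_{2r-2}(U(r-1)).$$

Since $r\le b$, we can take $M$ to be the first $a$ columns of $\operatorname{diag}(U,I_{b-r})$. After padding, it equals $\operatorname{diag}(U,I_{a-1})E_a$. The group $U(w)$ is connected, so conjugation by a permutation matrix preserves homotopy classes. The padded map is thus homotopic to
$$\operatorname{diag}(I_{a-1},U)E_a=\operatorname{diag}(I_{a-1},Ue_1),$$
which is not null-homotopic by (F2). ∎

**Proof of Theorem 2.** For parts 1 and 2 we may transpose and assume $a\le b$. The condition $b\le w<w^*$ gives $w<a+b$ and $d:=2r+1\le m$.

*Step 1: a tube that crosses a hyperplane many times.* Let $n\ge8\pi$, to be fixed below. Define $u:\mathbb R^m\to\mathbb R^{2r}$ by
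$$u_j=4\omega_{j+1}-2\sin(n\omega_j)\quad(1\le j<2r),\qquad u_{2r}=12\big(\omega_d-\tfrac12\big)-2\sin(n\omega_{2r}).$$
Identify $\mathbb R^d$ with the subspace where the remaining coordinates vanish. The map $\omega\mapsto(\omega_1,u)$ is a diffeomorphism of $\mathbb R^d$, since $\omega_2,\dots,\omega_d$ can be recovered in turn. Hence
$$Z=\{\omega\in\mathbb R^d:\ |\omega_1|\le1,\ |u(\omega)|=1\}\cong[-1,1]\times S^{2r-1}.$$
On $Z$ we have $|\omega_j|\le3/4$ for $2\le j\le2r$, and $1/4\le\omega_d\le3/4$. In particular $Z\subset W$.

For $k\in\mathbb Z^{2r}$, let $B_k$ be the closed cube with centre $\pi k/n$ and side $\pi/n$. Call it a *cell* if it lies in $[-\frac14,\frac14]^{2r}$. The cells cover $[-\frac18,\frac18]^{2r}$.

Fix a cell and a point $y$ of the closed unit ball $\mathbb D\subset\mathbb R^{2r}$. On the hyperplane $\omega_d=1/2$, the equation $u=y$ reads
$$\sin(n\omega_{2r})=-y_{2r}/2,\qquad \sin(n\omega_j)=(4\omega_{j+1}-y_j)/2\quad(j=2r-1,\dots,1).$$
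Within the cell, each right side lies in $[-1,1]$. On each side of the cell, $\sin(n\,\cdot)$ is a homeomorphism onto $[-1,1]$. Solving in the indicated order gives a continuous map
$$\gamma_k:\mathbb D\to B_k\times\{1/2\},\qquad u(\gamma_k(y))=y.$$
Its restriction to $S^{2r-1}$ takes values in $Z$. In the cylinder coordinates it is $y\mapsto(\omega_1(y),y)$. Thus all these restrictions are homotopic to one another within $Z$.

*Step 2: the filter.* Extend $M$ to $\widetilde M(y)=\kappa(|y|)M(y/|y|)$, where $0\le\kappa\le1$ is smooth, supported in $[1/2,2]$, and $\kappa(1)=1$. Let $0\le\chi\le1$ be smooth, equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$. Put
$$H_0(\omega)=\chi(\omega_d)\,\widetilde M(u(\omega)),\qquad H=H_0+H_0^\sharp .$$
The two terms have disjoint supports, so $\|H\|_\infty\le1$ and $H=M\circ u$ on $Z$. The map $U$ depends only on $r$, so derivatives of $H$ of order $s$ are bounded by $C_{m,s}n^s$. Multiplying by a smooth even cutoff equal to $1$ on $W$ makes the kernel a Schwartz function.

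*Step 3: one layer is singular in every cell.* Suppose that $\|P_L\cdots P_1-H\|_\infty<1$. Pad each $P_l$ with zeros to size $w\times w$, and pad $H$ to size $w\times a$. Put $N_0=E_a$ and $N_l=P_lN_{l-1}$, so that $\|N_L-H\|_\infty<1$.

Add a small generic real multiple of $I$ to each $P_l$. The strict inequality persists, and now no $\det P_l$ vanishes identically on $\mathbb R^{2r}\times\{1/2\}$.

On $Z$, the matrix $H$ has orthonormal columns. The segment from $H$ to $N_L$ therefore consists of injective matrices. Since $N_L$ is injective on $Z$, so is every $N_l$.

Call $l$ *essential* if $N_l\circ\gamma_k:S^{2r-1}\to V_{w,a}$ is not null-homotopic. By Step 1, this does not depend on the cell. The index $0$ is not essential, and $L$ is essential by Lemma B.1. Let $l$ be the first essential index.

Suppose that $P_l$ were invertible throughout $\gamma_k(\mathbb D)$ for some cell. Contracting $\mathbb D$ would then deform $P_l\circ\gamma_k$ to $I$ within the connected group $GL_w(\mathbb C)$. So $N_l\circ\gamma_k$ and $N_{l-1}\circ\gamma_k$ would be homotopic on the sphere, contradicting the choice of $l$. Hence the same polynomial $\det P_l$ has a zero in $B_k\times\{1/2\}$ for every cell $B_k$.

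*Step 4: counting.* On $\mathbb R^{2r}\times\{1/2\}$, the function $|\det P_l|^2$ is a nonzero real polynomial of degree at most $2wK$. Every point of $[-\frac18,\frac18]^{2r}$ is within $\pi\sqrt{2r}/n$ of one of its zeros. By (F3),
$$4^{-2r}\le C_{2r}\cdot2wK\cdot\pi\sqrt{2r}/n.$$
This fails for $n=C'_mwK$ with $C'_m$ large enough. That choice proves parts 1 and 2.

*Step 5: nonlinear layers.* Let $\mathcal A$ be regular, with finite error. On the zero input, every $y_l$ is constant in $x$. On the input $tf$, each $y_l$ is smooth in $(t,x)$ near $t=0$.

By the chain rule, $\partial_ty_l|_{t=0}$ is obtained from $\partial_ty_{l-1}|_{t=0}$ by a differential operator of order at most $K$. Its coefficients are real constants independent of $f$. Thus $\partial_t\mathcal A(tf)|_{t=0}=T_Qf$ for a linear network $T_Q$ of the same width and order.

Finiteness of the error forces $\mathcal A0=0$. Dividing by $t$ and letting $t\to0$ gives $\operatorname{err}(T_Q,H)\le\operatorname{err}(\mathcal A,H)$. Part 3 now follows from part 2 and (1). ∎

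**Remark B.2.** Part 2 also holds, with a larger $C'_m$, for ordinary linear CNNs whose kernels are supported in $\{-K,\dots,K\}^m$. Only Step 4 changes, because $|\det P_l|^2$ is now a trigonometric polynomial. Substitute $t_j=\tan(\omega_j/2)$, which is bi-Lipschitz on $[-1,1]$, and clear denominators. Then apply (F3) with degree at most $8rwK$.

## C Proof of Theorem 4

In this appendix, signals may have any integrable, compactly supported spectrum, and filters are defined on $\mathbb R^m$. Scalar signals satisfy $\|uv\|\le\|u\|\|v\|$. We also write $T_\chi$ for multipliers without conjugate symmetry, whose outputs are complex. Put $w=\max(a,b)$.

Call a map on $w$-channel signals *attainable* if, on each norm-bounded set with spectra in a fixed cube, it is a uniform $\|\cdot\|$-limit of networks of the kind in Theorem 4, all with output spectra in one common cube.

Lemma A.1 holds on every centred cube, so invertible filters and their locally uniform limits are attainable. All maps below are bounded and uniformly continuous on the sets just described. Their compositions are therefore attainable too.

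The following lemma lets a network read from some frequency bands and write to others.

**Lemma C.1.** *Let $\chi_1,\chi_2\ge0$ be continuous, with disjoint compact supports in a half-space $\{\omega_j>0\}$. Let $B$ be a $w\times1$ filter whose compact support avoids these supports and their reflections. Let $R$ be a real polynomial in the real and imaginary parts of two complex variables, with $R(0,0)=0$. Then, for each channel $\nu$, the map*
$$u\mapsto u+T_B\,R\big(T_{2\chi_1}u_\nu,\ T_{2\chi_2}u_\nu\big)$$
*is attainable.*

*Proof.* These maps leave $T_{\chi_1}u$ and $T_{\chi_2}u$ unchanged, so composing them adds their increments. Powers of linear forms span the polynomials. We may therefore assume that $R(z_1,z_2)=c\,[\operatorname{Re}(\alpha_1z_1+\alpha_2z_2)]^k$ with $k\ge1$, and that $B=\beta e_p$ with $\beta$ scalar.

Take an even cutoff $\kappa\ge0$ that equals $1$ on $\operatorname{supp}\beta$ and satisfies the same support condition as $B$. Write $\beta=(\beta+C\kappa)-C\kappa$ with $C>\sup|\beta|$. Both $\beta+C\kappa$ and $C\kappa$ have a continuous odd argument, so we may assume that $\beta$ has one.

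The increment is now $c\,e_p\,T_\beta[(T_Au_\nu)^k]$, where
$$A=\alpha_1\chi_1+\alpha_2\chi_2+(\alpha_1\chi_1+\alpha_2\chi_2)^\sharp .$$
Since the supports are disjoint, there is a continuous odd real function $\theta$ with $A=|A|e^{i\theta}$ and $\beta=|\beta|e^{-i\theta}$. For $\delta>0$, define the nonvanishing scalar filter
$$D=e^{i\theta}\Big(|A|+\frac{\delta}{|\beta|+\sqrt\delta}\Big).$$
Using $A\beta=0$, we get $|D-A|\le\sqrt\delta$ and $|\delta/D-\beta|\le\sqrt\delta$.

Apply $T_D$ to all channels, then the pointwise layer $v\mapsto v+c\delta\,v_\nu^k\,e_p$, and then $T_{1/D}$. The result is
$$u+c\,e_p\,T_{\delta/D}\big[(T_Du_\nu)^k\big].$$
As $\delta\to0$, this converges to the required map, uniformly on bounded sets. The band grows by a factor of at most $k$. ∎

**Proof of Theorem 4.** Pad $H$ to size $w\times w$ and pad $f$ with zero channels. By approximation, assume that $H$ is smooth and equals an invertible real matrix on $2\rho W$, for some $0<\rho<1/2$. On $W$, write $H=H(0)(I+\Delta)$, where $\Delta$ is a smooth filter supported in $2W$ and vanishing on $2\rho W$.

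Choose continuous functions $0\le\chi_j\le1$, $j=1,\dots,m$, supported in $2W\cap\{\omega_j\ge\rho\}$, with $\sum_j(\chi_j+\chi_j^\sharp)=1$ on $W\setminus2\rho W$. For $\|f\|\le1$, put $z_j=T_{2\chi_j}f$. Every entry of $z_j$ has modulus at most $2$, and
$$T_\Delta f=\sum_jT_\Delta\operatorname{Re}z_j. \tag{2}$$
Powers and polynomials of $z_j$ are taken channel by channel below.

*Writing.* Choose primes $N_1<\dots<N_{2m}$ with $\rho N_1>2$ and $\rho N_{k+1}>N_k$. The spectrum of $z_j^N$ lies in $\{\omega_j\ge\rho N,\ |\omega|_\infty\le N\}$. The shells $\{\rho N_k\le|\omega|_\infty\le N_k\}$ are pairwise disjoint and avoid $2W$. Apply Lemma C.1 repeatedly, with the second cutoff zero and with $B$ constant on the relevant shell. This produces
$$u=f+\sum_j\operatorname{Re}\big(z_j^{N_{2j-1}}+z_j^{N_{2j}}\big).$$
Each stored power $z_j^N$ equals $T_{2\chi}u$ for a cutoff $\chi$ supported in $\{\omega_j>0\}$, close to its shell.

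*Reading.* For coprime $N$ and $N'$, the map $z\mapsto(z^N,z^{N'})$ is injective on the disc $|z|\le2$. By the Stone–Weierstrass theorem, for every $\eta>0$ there are real polynomials $R_j$ without constant term such that
$$\big|R_j(z^{N_{2j-1}},z^{N_{2j}})-\operatorname{Re}z\big|\le\eta\qquad(|z|\le2).$$
Apply Lemma C.1 with $B$ equal to each column of $\Delta$, reading from the corresponding channel. This adds
$$\sum_jT_\Delta R_j\big(z_j^{N_{2j-1}},z_j^{N_{2j}}\big)$$
to $u$ and leaves the shells unchanged. The kernel of $T_\Delta$ is integrable. By (2), the added term is within $C\eta$ of $T_\Delta f$ in supremum norm, where $C$ is independent of $f$ and $\eta$.

*Erasing.* Apply a nonnegative even filter that equals $1$ on $2W$ and $0$ on the shells. It is a uniform limit of positive filters, so it is attainable. Finally, multiply by $H(0)$ and keep the first $b$ channels. The resulting map is within $C'\eta$ of $T_H$ in absolute error on $\{\|f\|\le1\}$. Choose $\eta$ small, and then a network sufficiently close to this map. ∎
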